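# MINIMAX TESTING OF A SMOOTH INFINITE-DIMENSIONAL HYPOTHESIS IN THE HETEROSCEDASTIC GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

A signal is observed in Gaussian white noise with a known weight bounded away from zero and infinity. We test the hypothesis that the signal equals $F(\theta)$, where $F$ is a known bi-Lipschitz map of smoothness $s>1$ and $\theta$ is an unknown infinite-dimensional parameter of regularity $\gamma$. Under the alternative, the signal differs from a point of the model, nearest up to a constant factor, by an element of an ellipsoid of regularity $r$. For all $s,\gamma,r$, we find the exact order of the separation radius in the worst case over $F$. It is the largest of three terms: Ingster's rate, a term due to the finite smoothness of $F$, and a curvature term present even for quadratic $F$. Under a regularity condition on the weight, the sharp asymptotics of the simple hypothesis holds for all models whose tangent spaces are asymptotically orthogonal to the axes of the ellipsoid if and only if the first term strictly dominates. Bibliography: 18 titles.

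## 1. Introduction and main results

The observation is a process $Y(t)$, $t\in(0,1)$, satisfying

$$dY(t)=S(t)\,dt+\epsilon q(t)\,dw(t),\qquad \epsilon\to0, \tag{1}$$

where $w$ is a Wiener process and the weight $q$ is known. Fix an orthonormal system $\{\phi_j\}$ in $L_2(0,1)$, not necessarily complete, and an ellipsoid

$$U=\Big\{\sum_j s_j\phi_j:\ \sum_j a_js_j^2\le P_0\Big\},\qquad a_j\sim j^{2r}. \tag{2}$$

The smallest signals in $U$ that can be uniformly distinguished from zero have norm of order $\epsilon^{4r/(4r+1)}$. This is Ingster's rate (see [12]). Ermakov found the exact limit of the minimax type II error probability, in [7] for $q=1$ and in [8] for variable $q$. He also showed in [8, Theorem 3] that the limit is unchanged when the hypothesis $S=0$ is replaced by a regular finite-dimensional family. For rates in parametric specification testing, see [10].

Many hypotheses of interest contain unknown functions. Examples are the hypothesis that an image is a product of two functions of one variable, and the hypothesis that two noisy curves are the input and output of a given nonlinear system. We ask how large such a nuisance parameter can be before it changes the answer, and what the separation rate is afterwards.

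Tests that minimize a statistic over the null set retain Ingster's rate when this set has small entropy [3, 9]. In the notation below, this roughly requires $\gamma\ge2r$. Larger null sets have been studied case by case: convex cones [13], Sobolev balls [4], convex subsets of $R^d$ [2], zero sets of quadratic functionals [6], and shifted curves [5]. In some of these cases, testing is almost as hard as estimation. Smooth functionals of a Gaussian mean have a general theory of *estimation* [11, 15, 16]. We give a theory of the same generality for testing smooth hypotheses, whose dimension and codimension may both be infinite.

We write $\|\cdot\|$ for the $L_2$-norm and for norms of linear and multilinear maps, $|\cdot|$ for the $\ell_2$-norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. For $x\in\ell_2$ and real $n>0$, let $x^{(n)}$ be $x$ with the coordinates of index greater than $n$ replaced by zero. The letters $C,c$ stand for positive constants.

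**(A1)** The sequence $a_j$ is positive and nondecreasing, and $a_j/j^{2r}\to1$ with $r>0$. The function $q$ is measurable, and $0<q_0\le q\le q_1<\infty$.

A *model* consists of nonempty sets $\Theta\subset\mathcal O\subset\ell_2$ and a map $F:\mathcal O\to L_2(0,1)$. We assume the following for some $\gamma>0$, $s>1$, and $L\ge2$.

**(D1)** $|\theta-\theta^{(n)}|\le Ln^{-\gamma}$ for all $\theta\in\Theta$ and $n>0$. The set $\mathcal O$ contains the $1/L$-neighborhood of $\Theta$ and lies in the ball $|\theta|\le L$.

**(D2)** $L^{-1}|\theta-\theta'|\le\|F(\theta)-F(\theta')\|\le L|\theta-\theta'|$ for all $\theta,\theta'\in\mathcal O$.

**(D3)** For every $\theta\in\Theta$, there are symmetric $m$-linear maps $F_m(\theta)$, $1\le m<s$, of norm at most $L$ such that

$$\Big\|F(\theta+v)-F(\theta)-\sum_{1\le m<s}F_m(\theta)(v,\dots,v)\Big\|\le L|v|^s\quad\text{if }\theta+v\in\mathcal O.$$

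These conditions imply $\|F_1(\theta)v\|\ge|v|/L$. Hence the tangent space $\mathcal T_\theta=F_1(\theta)\ell_2$ is closed. Let $\Pi_\theta$ be the orthogonal projection onto $\mathcal T_\theta^\perp$, and let $d(S)$ be the distance from $S$ to $F(\mathcal O)$.

We test $H_0:S\in F(\Theta)$ against the alternatives

$$V(\rho)=\big\{S=F(\theta)+\Delta:\ \theta\in\Theta,\ \Delta\in U,\ d(S)\ge\rho,\ \|\Delta\|\le L\,d(S)\big\}. \tag{3}$$

This is the set of alternatives of [8, Sec. 2], with the last inequality added. That inequality says that the smooth deviation $\Delta$ is measured from a point of the model that is nearest to $S$ up to a constant factor. Since $d(S)$ refers to $\mathcal O$, the regularity of $\theta$ is prior information and is not itself being tested.

Fix $\alpha\in(0,1)$, and define $x_\alpha$ by $\Phi(x_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. Put

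$$\beta_\epsilon(\rho)=\inf_K\ \sup_{S\in V(\rho)}E_S(1-K),$$

where $K$ runs over the randomized tests with $\sup_{\theta\in\Theta}E_{F(\theta)}K\le\alpha$. Define

$$b_1=\frac{4r}{4r+1},\qquad b_2=\frac{2s\gamma}{2\gamma+1},\qquad b_3=2\Big(1+\frac1{4\gamma}+\frac1{4\max(r,2\gamma)}\Big)^{-1}, \tag{4}$$

and let $b=\min(b_1,b_2,b_3)$.

**Theorem 1.** *Let* (A1) *and* (D1)–(D3) *hold. For every $\beta\in(0,1)$, there is a constant $A$ such that $\beta_\epsilon(A\epsilon^b)\le\beta$ for all small $\epsilon$. This constant depends on the model only through $L,\gamma,s$.*

The sharp asymptotics requires two more conditions.

**(A2)** As $j\to\infty$, we have $\|q^2\phi_j\|^2\to\varkappa$, and for each $\omega>0$ the distance from $q\phi_j$ to the span of $\{\phi_i:|i-j|\le\omega j\}$ tends to zero.

**(D4)** $\displaystyle\sup_{\theta\in\Theta}\frac1k\sum_{j\le k}\|\phi_j-\Pi_\theta\phi_j\|^2\to0$ as $k\to\infty$.

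Condition (D4) says that the axes of $U$ are, on average, almost orthogonal to the tangent spaces. It would be automatic for tangent spaces of bounded dimension.

**Theorem 2.** *Let* (A1), (A2), *and* (D1)–(D4) *hold, and let $b_1<\min(b_2,b_3)$. Then, for every $A>0$,*

$$\lim_{\epsilon\to0}\beta_\epsilon(A\epsilon^{b_1})=\Phi(x_\alpha-u),\qquad u=\bigg(\frac{(2r+1)A^{4+1/r}}{(4r+1)^{1+1/(2r)}P_0^{1/(2r)}\varkappa}\bigg)^{1/2}. \tag{5}$$

*If $q$ is constant, the bound $\limsup\beta_\epsilon(A\epsilon^{b_1})\le\Phi(x_\alpha-u)$ holds without* (D4).

The limit (5) is the one found in [8] for the simple hypothesis. Thus the unknown $\theta$ causes no asymptotic loss of power. Section 2 shows that neither the exponent in Theorem 1 nor the range of parameters in Theorem 2 can be improved for these classes of models. A particular model may be easier to test than the worst one. Our tests use the values of $r,\gamma,s$, and we do not study adaptation.

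**Remark 1.** The interval in (1) may be replaced by a cube. For the trigonometric system ordered by the length of the frequency, (A2) holds for every $q$ satisfying (A1), with $\varkappa=\int q^4$. To see this, use the Riemann–Lebesgue lemma and approximate $q$ in $L_2$ by trigonometric polynomials.

**Remark 2.** Let $F(\theta)$ consist of an input $\theta$ on $(0,1/2)$ and an output $G(\theta)$ on $(1/2,1)$, and let the $\phi_j$ be supported on $(1/2,1)$. If $G$ is Lipschitz, then (D2) and the last inequality in (3) hold automatically for large $L$. Condition (D4) holds if $\sup_\theta\|G'(\theta)\|_2<\infty$. An example is the solution map of $\dot y=f(y)+\theta$ with a fixed initial value, where $f$ has bounded derivatives of all orders.

**Remark 3.** Superposition operators are usually not Fréchet differentiable in $L_2$. They are covered by the following variant. Take $\mathcal O=\Theta$, dropping the neighborhood requirement. Assume that $\|F_1(\theta)v\|\ge|v|/L$ and that $F_1$ is uniformly continuous on $\Theta$ in operator norm. In (3), let $d(S)$ be the distance to $F(\Theta)\cup(F(\theta)+\mathcal T_\theta)$. Theorems 1 and 2 remain true. The only step that changes is (9) below, which now follows from the uniform continuity of $\Pi_\theta$.

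## 2. Models for which the bounds are attained

**Theorem 3.** *Let* (A1) *hold, and fix $\gamma>0$, $s>1$, $\eta>0$, and $A>0$. Let $\Theta=\{\theta:\sum j^{2\gamma}\theta_j^2\le1\}$. Each of the following statements holds for some model that does not depend on $\epsilon$ and satisfies* (D1)–(D4) *with some $L$:*

(i) *$F$ is linear, and $\liminf\beta_\epsilon(c\epsilon^{b_1})\ge1-\alpha-\eta$ for some $c>0$;*

(ii) *$\liminf\beta_\epsilon(A\epsilon^{b_2})\ge1-\alpha-\eta$;*

(iii) *$F$ is a polynomial of degree two, and $\liminf\beta_\epsilon(A\epsilon^{b_3})\ge1-\alpha-\eta$.*

**Corollary.** *Under* (A1), *the exact order of the separation radius, in the worst case over the models satisfying* (D1)–(D3), *is $\epsilon^b$. If* (A2) *also holds, then* (5) *is valid for all models satisfying* (D1)–(D4) *if and only if*

$$s>\frac{2r(2\gamma+1)}{\gamma(4r+1)}\qquad\text{and}\qquad\gamma>\min\Big(\frac r{4r+1},\frac{3r}{8r+4}\Big). \tag{6}$$

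Indeed, the inequalities (6) say that $b_1<b_2$ and $b_1<b_3$. If one of them fails, Theorem 3 with small $\eta$ contradicts (5), since $\beta_\epsilon(\rho)$ is nonincreasing in $\rho$.

If the parameter and the deviation are equally regular, $\gamma=r$, then (6) reduces to $s>1+1/(4r+1)$. If $s\ge3$, only the second inequality matters, and it holds for every $r$ once $\gamma\ge1/4$. When the second inequality fails, no smoothness assumption on $F$ restores (5).

The exponent $b_3$ arises as follows. Estimating a quadratic term of $F$ from $n$ coordinates of $\theta$ gives a bias $n^{-2\gamma}$ and a noise of size $\epsilon^2\sqrt n$ in each normal direction. Testing in $k$ such directions requires a deviation of size $\epsilon^2\sqrt n\,k^{1/4}$. The ellipsoid allows $k\lesssim\rho^{-1/r}$, and a bounded bilinear map can be this noisy in only $O(n)$ directions. Balancing these quantities gives $b_3$. An exponent of a related form occurs in the estimation of heterogeneous treatment effects [14].

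## 3. Proof of Theorem 1

Near a preliminary estimate, we write the model as the graph of a cubic polynomial over its tangent space. We estimate this polynomial and apply a quadratic test to the residual. Taylor expansion with independent copies of the observation comes from [11, 16]. The staircase truncation in Lemma 3 is similar in spirit to the hyperbolic truncation in [17].

Put $\delta=\epsilon^{2\gamma/(2\gamma+1)}$ and $\sigma=\epsilon^{b_3}$. Since $b_3<8\gamma/(2\gamma+1)$, we have $\delta^4\le\sigma$. Replacing $s>4$ by $4$ therefore changes neither $b$ nor the assumption $b_1<\min(b_2,b_3)$. It also preserves (D3), with a larger $L$. So we assume that $s\le4$.

Write (1) as $Y=S+\epsilon Q\xi$, where $Q$ is multiplication by $q$ and $\xi$ is white noise. Fix $\eta\in(0,1)$. By randomization, we obtain independent observations $Y_0,\dots,Y_7$ of this form, with noise level $\epsilon_0=\epsilon/\sqrt{1-\eta}$ for $Y_0$ and $\epsilon\sqrt{7/\eta}$ for the others. This is possible because their precision-weighted mean is sufficient and has the law of $Y$. Constants may depend on $\eta$.

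Throughout, $S=F(\theta)+\Delta$ and $D=\|\Delta\|$, with $\Delta=0$ under the hypothesis.

**Lemma 1.** *There are a number $c_*>0$ and estimators $\tilde\theta\in\Theta$ and $\tilde S$ based on $Y_7$ such that*

$$|\tilde\theta-\theta|\le C(\delta+D),\qquad\|\tilde S-S\|\le\epsilon^{c_*} \tag{7}$$

*with probability tending to one, uniformly in $\theta\in\Theta$ and $\Delta\in U$.*

*Proof.* Choose $l_0$ with $2^{-l_0\gamma}\asymp\delta$. The coordinates of $\theta$ with $2^l\le j<2^{l+1}$ lie in a ball of radius $C2^{-l\gamma}$. For $l\le l_0$, cover this ball with accuracy $2^{l-l_0}\delta$, and discard the remaining coordinates. This gives a $C\delta$-net of $\Theta$, which may be taken inside $\Theta$. The logarithm of its cardinality is at most

$$C\sum_{l\le l_0}2^l(1+l_0-l)\le C\delta^{-1/\gamma}=C\delta^2/\epsilon^2.$$

Let $\mathcal N$ be the image of the net under $F$. Let $\hat f=F(\tilde\theta)$ maximize $2(Y_7,f)-\|f\|^2$ over $\mathcal N$, and let $f^*\in\mathcal N$ be nearest to $S$. By the union bound, with probability tending to one, $(Y_7-S,f-f^*)\le C\delta\|f-f^*\|$ for all $f\in\mathcal N$. On this event,

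$$\|\hat f-S\|^2-\|f^*-S\|^2\le C\delta\big(\|\hat f-S\|+\|f^*-S\|\big).$$

Hence $\|\hat f-S\|\le D+C\delta$, and (D2) gives the first bound. For the second, apply the same argument to a net of $F(\Theta)+U$, with $\min(\gamma,r)$ in place of $\gamma$. □

Our tests reject whenever the distance from $\tilde S$ to $F(\Theta)$ exceeds $\epsilon^{c_*}$. This adds $o(1)$ to the type I error probability and detects all alternatives with $d(S)>2\epsilon^{c_*}$. We may thus assume that $D\le2L\epsilon^{c_*}$. Then $h=\delta+D$ is bounded by a positive power of $\epsilon$.

From now on we condition on $Y_7$ and assume (7). All estimates are uniform in $\theta,\Delta,\tilde\theta$. The symbol $o(D)$ means $D$ times a quantity tending to zero uniformly.

Write $F_m=F_m(\tilde\theta)$ and $\Pi=\Pi_{\tilde\theta}$, and set $F_m=0$ for $m\ge s$. Let $F_1^+$ invert $F_1$ on the tangent space and vanish on its orthogonal complement. Put

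$$v=\theta-\tilde\theta,\qquad x=F_1^+(S-F(\tilde\theta)),\qquad z=\Pi(S-F(\tilde\theta)).$$

Define $p(y)=B_2(y,y)+B_3(y,y,y)$, where $B_2=\Pi F_2$ and $B_3$ is the symmetric trilinear map with

$$B_3(y,y,y)=\Pi\big[F_3(y,y,y)-2F_2\big(y,F_1^+F_2(y,y)\big)\big].$$

Both maps have norm at most $C$.

**Lemma 2.** *We have $|x|\le Ch$ and*

$$\|z-\Pi\Delta-p(x)\|\le C\delta^s+o(D), \tag{8}$$

$$\|\Pi\Delta\|\ge d(S)-C\delta^s-o(D). \tag{9}$$

*If $s>2$, then also $|x-v|\le C(\delta^2+D)$.*

*Proof.* By (D3),

$$S-F(\tilde\theta)=F_1v+F_2(v,v)+F_3(v,v,v)+\Delta+O(h^s). \tag{10}$$

This gives $|x|\le Ch$. Note that $h^s+hD\le C\delta^s+o(D)$. If $s\le2$, then $p=0$, and (8) follows by applying $\Pi$ to (10).

Let $s>2$. Applying $F_1^+$ to (10), we obtain first $|x-v|\le C(h^2+D)\le C(\delta^2+D)$ and then

$$v=x-F_1^+F_2(x,x)+O(h^{\min(s,3)}+D).$$

Substitution gives $\Pi[F_2(v,v)+F_3(v,v,v)]=p(x)+O(h^s+hD)$, because $s\le4$. This proves (8).

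Finally, $\theta'=\theta+F_1^+\Delta$ belongs to $\mathcal O$ for small $\epsilon$. Expanding $F(\theta')$ and $F(\theta)$ at $\tilde\theta$, we find that $S-F(\theta')=\Pi\Delta+O(h^s+hD)$. This proves (9). □

**Lemma 3.** *Let $W$ be an orthogonal projection of rank at most $k$, where $k\le C\sigma^{-1/r}$. There is a statistic $\hat p$ based on $Y_1,Y_2,Y_3$, with values in the range of $W$, whose mean and covariance operator $\Gamma$ satisfy*

$$\|E\hat p-Wp(x)\|\le C\sigma+o(D),\qquad\|\Gamma\|_2\le C\sigma^2+o(\epsilon^2\sqrt k). \tag{11}$$

*Proof.* For $s\le2$, take $\hat p=0$. Let $s>2$, and put $X_i=F_1^+(Y_i-F(\tilde\theta))=x+\zeta_i$. The $\zeta_i$ are independent centered Gaussian sequences with covariance operators at most $C\epsilon^2I$. The statistics below are finite sums of products of linear functionals of the $X_i$, so they are well defined.

Let $H$ be a real $l$-linear form of norm at most one. Suppose that its first $l-1$ arguments enter only through $n_1,\dots,n_{l-1}$ coordinates, respectively. Conditioning on these arguments gives

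$$EH(\zeta_1,\dots,\zeta_l)^2\le C\epsilon^{2l}n_1\cdots n_{l-1}. \tag{12}$$

By (D1) and Lemma 2,

$$|x-x^{(m)}|\le C(m^{-\gamma}+\delta^2+D),\qquad m>0. \tag{13}$$

Put $n=\sigma^{-1/(2\gamma)}$. The definition of $b_3$ means that

$$\epsilon^4n\,\min(\sigma^{-1/r},n)^{1/2}=\sigma^2. \tag{14}$$

*The case $r\ge2\gamma$.* Put $m=\min(n,\sqrt n/\epsilon)$ and

$$\hat p=W\big[B_2(X_1^{(n)},2X_2-X_2^{(n)})+B_3(X_1^{(m)},X_2^{(m)},3X_3-2X_3^{(m)})\big].$$

The mean is obtained by replacing each $X_i$ by $x$. By symmetry of $B_2$ and $B_3$, the bias is at most

$$C|x-x^{(n)}|^2+C|x|\,|x-x^{(m)}|^2\le C(\sigma+\delta^4+\delta m^{-2\gamma})+o(D).$$

Here $m^{-2\gamma}=\max(\sigma,\epsilon^{2\gamma}\sqrt\sigma)$ and $\delta\epsilon^{2\gamma}\le\delta^2\le\sqrt\sigma$. This proves the first bound in (11).

Expand $\hat p$ in the $\zeta_i$ and apply (12) to its inner product with a unit vector. We obtain

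$$\|\Gamma\|\le C(\epsilon^2h^2+\epsilon^4n+\epsilon^6m^2)\le C(\epsilon^2h^2+\epsilon^4n).$$

Since $\|\Gamma\|_2\le\sqrt k\,\|\Gamma\|$ and $\sigma^{-1/r}\le n$, the second bound follows from (14).

*The case $r<2\gamma$.* Now $b_3=16\gamma/(8\gamma+3)<6\gamma/(2\gamma+1)$. Hence $\delta^3\log(1/\epsilon)\le C\sigma$, and the cubic term of $p(x)$ is at most $C\sigma+o(D)$. Put $n_i=2^{-i}n$, $N_i=2^{3i/2}n$, and

$$\hat p=W\Big[B_2(X_1^{(n)},X_2^{(n)})+2\sum_iB_2\big(X_1^{(n_i)}-X_1^{(n_{i+1})},\,X_2^{(N_i)}-X_2^{(n)}\big)\Big].$$

The sum is over the $O(\log(1/\epsilon))$ integers $i\ge0$ with $n_i\ge1$. As an estimator of $WB_2(x,x)$, this statistic has bias at most

$$C|x-x^{(n)}|^2+C\sum_i|x^{(n_i)}-x^{(n_{i+1})}|\,|x-x^{(N_i)}|.$$

The first term is at most $C\sigma+o(D)$ by (13). Replacing $x$ by $v$ changes the sum by at most $Ch|x-v|\log(1/\epsilon)\le C\sigma+o(D)$. For $v$, the sum is at most

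$$C\sum_i(n_iN_i)^{-\gamma}=C\sigma\sum_i2^{-i\gamma/2}\le C\sigma.$$

This proves the first bound in (11).

For a centered random vector $X$, the quantity $\|\operatorname{Cov}X\|_2^{1/2}$ is the Schatten 4-norm of the operator $e\mapsto(X,e)\in L_2(P)$. It therefore satisfies the triangle inequality, and we may treat the terms of $\hat p-E\hat p$ separately.

The terms with one noise factor together have a covariance of Hilbert–Schmidt norm at most $C\epsilon^2h^2\sqrt k\log^2(1/\epsilon)=o(\epsilon^2\sqrt k)$. Let $\Gamma_i$ be the covariance of the $i$th term with two noise factors. By (12), $\|\Gamma_i\|\le C\epsilon^4n_i$. Since $B_2$ is bounded, the trace satisfies $\operatorname{Sp}\Gamma_i\le C\epsilon^4n_iN_i$. Thus, by (14),

$$\|\Gamma_i\|_2\le(\|\Gamma_i\|\operatorname{Sp}\Gamma_i)^{1/2}\le C\epsilon^4n^{3/2}2^{-i/4}=C\sigma^22^{-i/4}.$$

The term $WB_2(\zeta_1^{(n)},\zeta_2^{(n)})$ satisfies the same bound with $i=0$. Summing the square roots completes the proof. □

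We now adapt the weights of [8] to the projected ellipsoid $\Pi U$. Let

$$R=\sum_ja_j^{-1}\phi_j\otimes\phi_j,\qquad f(y)=(1-1/y)_+,\qquad f(0)=0.$$

For a large number $\mu\le C\sigma^{-2}$, put

$$\Lambda=f(\mu\Pi R\Pi),\qquad k=\#\{j:a_j<\mu\}\sim\mu^{1/(2r)}.$$

The $j$th eigenvalue of $\Pi R\Pi$ is at most $1/a_j$. Hence $0\le\Lambda\le I$ and $\Lambda$ has rank at most $k$. Every $\Delta\in U$ equals $R^{1/2}e$ with $\|e\|^2\le P_0$. Since $y(1-f(y))\le1$, we have $\|(I-\Lambda)^{1/2}\Pi R^{1/2}\|^2\le1/\mu$. Consequently,

$$\|\Lambda^{1/2}\Pi\Delta\|^2\ge\|\Pi\Delta\|^2-P_0/\mu. \tag{15}$$

Let $W$ be the projection onto the range of $\Lambda$, so that $W\Pi=W$. Take $\hat p$ from Lemma 3, and let $\hat p'$ be its copy based on $Y_4,Y_5,Y_6$. With $Z=W(Y_0-F(\tilde\theta))$, define

$$T_\epsilon=\big(\Lambda(Z-\hat p),\,Z-\hat p'\big)-\epsilon_0^2\operatorname{Sp}(Q\Lambda Q).$$

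Put $g=\|\Lambda^{1/2}(Wz-E\hat p)\|$. By (8) and (11),

$$\big|g-\|\Lambda^{1/2}\Pi\Delta\|\big|\le C(\delta^s+\sigma)+o(D). \tag{16}$$

The vectors $Z,\hat p,\hat p'$ are independent. Expanding around their means gives

$$T_\epsilon=g^2+T^0_\epsilon+T^1_\epsilon,\qquad T^0_\epsilon=\epsilon_0^2\big[(Q\Lambda Q\xi_0,\xi_0)-\operatorname{Sp}(Q\Lambda Q)\big], \tag{17}$$

where $\xi_0$ is the white noise in $Y_0$. Both $T^0_\epsilon$ and $T^1_\epsilon$ are centered, and

$$\operatorname{Var}T^0_\epsilon=2\epsilon_0^4\|Q\Lambda Q\|_2^2\le C\epsilon^4k,$$

$$\operatorname{Var}T^1_\epsilon\le C\big[(\epsilon^2+\|\Gamma\|_2)g^2+\epsilon^2\sqrt k\,\|\Gamma\|_2+\|\Gamma\|_2^2\big]. \tag{18}$$

The first summand in (18) bounds the linear terms. The second bounds the products of $Z-EZ$ with the centered estimators, using $\operatorname{Sp}\Gamma\le\sqrt k\,\|\Gamma\|_2$. The third bounds the product of the two centered estimators.

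To prove Theorem 1, take $\eta=1/2$ and $\mu=\epsilon^{-2b}$. By the definition of $b$,

$$\delta^s+\sigma\le2\epsilon^b,\qquad\epsilon^2\sqrt k+\|\Gamma\|_2\le C\epsilon^{2b}.$$

Thus $ET_\epsilon=g^2$ and $\operatorname{Var}T_\epsilon\le C\epsilon^{2b}(g^2+\epsilon^{2b})$. Under the hypothesis, (16) gives $g\le C\epsilon^b$. Under an alternative, (9), (15), (16), and $D\le L\,d(S)$ give $g\ge d(S)/2-C\epsilon^b$.

Reject if $T_\epsilon>C_1\epsilon^{2b}$. By Chebyshev's inequality, a large $C_1$ makes the type I error probability at most $\alpha$ for small $\epsilon$. A sufficiently large $A$ then makes the type II error probability at most $\beta$ on $V(A\epsilon^b)$. □

## 4. Proof of Theorem 2

Let $\rho=A\epsilon^{b_1}$ and $\mu=(4r+1)P_0/\rho^2$. Put

$$\kappa_j=(1-a_j/\mu)_+,\qquad\Lambda_0=f(\mu R)=\sum_j\kappa_j\,\phi_j\otimes\phi_j,\qquad M=\Lambda_0^{1/2}.$$

Riemann sums give

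$$\sum\kappa_j\sim\frac{2rk}{2r+1},\qquad\sum a_j\kappa_j\sim\frac{2rk\mu}{(2r+1)(4r+1)},\qquad\sum\kappa_j^2\sim\frac{8r^2k}{(2r+1)(4r+1)}. \tag{19}$$

Setting $\nu_\epsilon^2=2\epsilon^4\varkappa\sum\kappa_j^2$, we obtain

$$\nu_\epsilon\asymp\epsilon^2\sqrt k\asymp\rho^2,\qquad\frac{4r}{4r+1}\,\frac{\rho^2}{\nu_\epsilon}\to u. \tag{20}$$

**Lemma 4.** *Under* (A2), *the squared Hilbert–Schmidt norms of $Q\Lambda_0Q$ and $Q^{-1}MQ^4MQ^{-1}$ both equal $(1+o(1))\varkappa\sum\kappa_j^2$. Under* (D4), *$\|\Lambda-\Lambda_0\|_2=o(\sqrt k)$ uniformly in $\tilde\theta\in\Theta$.*

*Proof.* The operator $MQ-QM$ is antisymmetric. Its compression to the orthogonal complement of $\phi_1,\dots,\phi_k$ vanishes. Hence

$$\|MQ-QM\|_2^2\le2\sum_{j\le k}\|(M-\sqrt{\kappa_j}\,I)q\phi_j\|^2.$$

Fix a small $\omega>0$. If $\omega k\le j\le k$ and $|i-j|\le\omega j$, then

$$(\sqrt{\kappa_i}-\sqrt{\kappa_j})^2\le|a_i-a_j|/\mu\le C\omega+o(1).$$

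By (A2), the preceding sum is at most $(C\omega+o(1))k$. Thus $\|MQ-QM\|_2=o(\sqrt k)$. Both operators in the first assertion therefore differ from $Q^2\Lambda_0$ by $o(\sqrt k)$ in Hilbert–Schmidt norm. That assertion follows from $\|Q^2\Lambda_0\|_2^2=\sum\kappa_j^2\|q^2\phi_j\|^2$.

For the second assertion, put $X=\mu R$. Choose orthonormal eigenbases $\{e_i\}$ of $\Pi X\Pi$ and $\{e_j'\}$ of $X$, with all eigenvalues exceeding one among the first $k$. Consider the seminorm

$$\|H\|_*=\Big(\sum_{\min(i,j)\le k}(He_i,e_j')^2\Big)^{1/2}\le\min\big(\|H\|_2,\ \sqrt{2k}\,\|H\|\big).$$

For $y,y'\ge0$, we have $|f(y)-f(y')|\le4|(1+y)^{-1}-(1+y')^{-1}|$. Comparing matrix entries in the two bases gives

$$\|\Lambda-\Lambda_0\|_2\le4\big\|(I+\Pi X\Pi)^{-1}-(I+X)^{-1}\big\|_*.$$

Split $X=X_1+X_2+X_3$ according to the index ranges $j\le\omega k$, $\omega k<j\le k/\omega$, and $j>k/\omega$. Pass from $\Pi X\Pi$ to $X$ through the operators

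$$\Pi(X_2+X_3)\Pi,\qquad\Pi X_2\Pi,\qquad X_2,\qquad X_2+X_3.$$

At each step, the difference of the resolvents has norm at most one. By the resolvent identity, its rank, norm, and Hilbert–Schmidt norm do not exceed those of the perturbation.

The first and last steps have rank at most $\omega k$, and each contributes at most $\sqrt{\omega k}$. The second and fourth each contribute at most $\sqrt{2k}\,\|X_3\|\le C\omega^{2r}\sqrt k$. By (D4), the middle step contributes at most

$$2\|X_2\|\Big(\sum_{j\le k/\omega}\|\phi_j-\Pi\phi_j\|^2\Big)^{1/2}=o(\sqrt k).$$

Letting $\omega\to0$ proves the lemma. □

*The lower bound.* We use a variant of the Gaussian prior of [8]. Fix $\theta\in\Theta$ and $\eta\in(0,1)$. In this part, compute $\mu,k,M$ with $\rho'=(1+\eta)\rho$ and $P'=(1-\eta)P_0$ in place of $\rho$ and $P_0$. Let $u'$ be the corresponding value of $u$. Put

$$\Delta=\sqrt\lambda\,MQ^2\xi',\qquad\lambda=\rho'^2\Big/\Big(\varkappa\sum\kappa_j\Big),$$

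where $\xi'$ is an independent white noise.

The covariance of $\Delta$ is at most $C\lambda$ times the projection onto the span of $\phi_1,\dots,\phi_k$. By (19) and Chebyshev's inequality, $\|\Delta\|/\rho'\to1$ and $\sum a_j(\Delta,\phi_j)^2\to P'$ in probability. By (D4), $E\|\Delta-\Pi_\theta\Delta\|^2=o(\rho^2)$.

Let $S=F(\theta)+\Delta$. If $\|S-F(\theta')\|\le\|\Delta\|$, then $|\theta'-\theta|\le2L\|\Delta\|$ by (D2). By (D3), the vector $F(\theta')-F(\theta)$ is then within $C\|\Delta\|^{\min(s,2)}$ of $\mathcal T_\theta$. Thus $d(S)/\rho'\to1$ in probability, and $S\in V(\rho)$ with probability tending to one.

Under the signal $F(\theta)$, the observation $\epsilon^{-1}Q^{-1}(Y-F(\theta))$ is white noise. Under the prior, it is centered Gaussian with covariance $I+\Sigma$, where

$$\Sigma=\lambda\epsilon^{-2}Q^{-1}MQ^4MQ^{-1}.$$

We have $\|\Sigma\|=O(k^{-1/2})$, and $\|\Sigma\|_2^2\to2u'^2$ by Lemma 4 and (19). Let $\lambda_i$ be the eigenvalues of $\Sigma$. Under $F(\theta)$, the log-likelihood ratio has the form

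$$\frac12\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}\,N_i^2-\log(1+\lambda_i)\Big)$$

with independent standard normal $N_i$. By Lyapunov's theorem, it converges in law to $N(-u'^2/2,u'^2)$. The Neyman–Pearson lemma gives $\liminf\beta_\epsilon(\rho)\ge\Phi(x_\alpha-u')$. It remains to let $\eta\to0$.

*The upper bound.* Return to $\mu=(4r+1)P_0/\rho^2$ and the statistic $T_\epsilon$. Since $b_1<\min(b_2,b_3)$, we have $\delta^s+\sigma=o(\rho)$ and $\|\Gamma\|_2=o(\rho^2)$. By (17) and (18),

$$T_\epsilon=g^2+T_\epsilon^0+o_P(\rho^2+g^2).$$

Under the hypothesis, $g=o(\rho)$. Under an alternative, (9), (15), and (16) give

$$g^2\ge\Big(\frac{4r}{4r+1}-o(1)\Big)\rho^2.$$

The eigenvalues of $Q\Lambda Q$ are bounded. By Lemma 4 and Lyapunov's theorem, $(1-\eta)T^0_\epsilon/\nu_\epsilon$ is therefore asymptotically standard normal, uniformly in $\tilde\theta$.

Take $\alpha'<\alpha$, and reject if $(1-\eta)T_\epsilon>x_{\alpha'}\nu_\epsilon$. This test has level at most $\alpha$ for small $\epsilon$. By (20), its type II error probability is at most $\Phi(x_{\alpha'}-(1-\eta)u)+o(1)$. Letting $\alpha'\to\alpha$ and $\eta\to0$ proves (5).

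If $q$ is constant, comparison of eigenvalues gives $\|Q\Lambda Q\|_2\le\|Q\Lambda_0Q\|_2$ without (D4). Add to $T_\epsilon$ an independent centered normal variable that raises the variance of $T^0_\epsilon$ to $\nu_\epsilon^2/(1-\eta)^2$. The same argument then proves the last assertion. □

## 5. Proof of Theorem 3

Let $J\theta=\sum_i\theta_i\phi_{i^2}$. Let $\psi_1,\psi_2,\dots$ be the remaining functions $\phi_j$ in their original order. The index of $\psi_l$ is at most $2l$. Take $\mathcal O=\{|\theta|\le2\}$ and

$$F(\theta)=J\theta+G(\theta),$$

where $G$ takes values in the closed span of the $\psi_l$.

In each construction, $G$ is Lipschitz on $\mathcal O$, so (D1) and (D2) hold. Also $G(0)=0$, and the Lipschitz constant of $G$ on a ball about zero tends to zero with the radius. Since $\|Jv+G'(\theta)v\|\ge|v|$,

$$\sum_{j\le k}\|\phi_j-\Pi_\theta\phi_j\|^2\le\sqrt k+\sum_{l\le k}|G'(\theta)^*\psi_l|^2. \tag{21}$$

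We may replace $q$ by $q_0$, because (1) is then recovered by adding noise. It suffices to find priors on the hypothesis and on the alternatives for which the laws of the observation are within $\eta$ in total variation.

*Proof of* (i). This is Ingster's argument [12]. Take $G=0$ and $\theta=0$. Let $\Delta=\rho k^{-1/2}\sum_{l\le k}\pm\psi_l$ with independent random signs and $k=[c\rho^{-1/r}]$. For small $c$, we have $\Delta\in V(\rho)$. The second moment of the likelihood ratio is at most $\exp\{\rho^4/(2kq_0^4\epsilon^4)\}$. This is arbitrarily close to one if $\rho\epsilon^{-b_1}$ is a small constant. □

In (ii) and (iii), both priors are supported on signals $Jx$ with small $x\in\Theta$. Such a signal satisfies the hypothesis if $G(x)=0$. In general, $Jx=F(x)+\Delta$ with $\Delta=-G(x)$. For small $x$, the inequality $|\theta-x|\le\|G(x)\|/2$ implies $\|G(\theta)\|\ge\|G(x)\|/2$. Hence

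$$d(Jx)\ge\|G(x)\|/2. \tag{22}$$

Let $n$ run over the sufficiently large powers of two. Identify $R^n$ with the coordinates $n<j\le2n$, and put $\tau_n=(2n)^{-\gamma}/2$. The shell

$$\mathcal S_n=\{x\in R^n:\tau_n/2\le|x|\le2\tau_n\}$$

lies in $\Theta$. For $x\in R^n$, a sufficient statistic is $y=x+q_0\epsilon\xi\in R^n$. Define

$$\pi=N(0,\tau_n^2I/n),\qquad\lambda=\frac{\tau_n^2}{nq_0^2\epsilon^2}.$$

For fixed priors, the total variation distance between the laws of $y$ cannot increase when $\lambda$ decreases.

*Proof of* (ii). We combine the bump construction of [11, 15, 16] with Wyner's approximation of output distributions [18].

Draw $2N$ independent points $x_i$ from $\pi$, where $N=[e^{2\lambda_0n}]$. Each of the events $x_i\notin\mathcal S_n$ and $|x_i-x_j|<\tau_n$, $i\ne j$, has probability at most $e^{-cn}$. Choose the absolute constant $\lambda_0>0$ so small that, with probability tending to one, none of them occurs.

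Let $\lambda=\lambda_0$. Let $f_x$ be the density of $y$ given $x$, and put $\bar f=\int f_x\,d\pi$. A Gaussian integral gives $\iint f_x^2/\bar f\,dy\,d\pi=(1+\lambda_0)^n$. Therefore,

$$E\int\Big(\frac1N\sum_{i\le N}f_{x_i}-\bar f\Big)^2\frac{dy}{\bar f}\le\frac{(1+\lambda_0)^n}N\to0.$$

The same holds for the other $N$ points. Thus there are disjoint sets $\mathcal X_n^0,\mathcal X_n^1\subset\mathcal S_n$ whose union is $\tau_n$-separated and whose uniform priors give laws of $y$ at distance $o(1)$.

Take a smooth function $\varphi$ on $[0,\infty)$ with $\varphi(0)=1$ and $\varphi=0$ on $[1/100,\infty)$. For a constant $K\ge1$, put

$$G(\theta)=K\psi_1\sum_n\ \sum_{x\in\mathcal X_n^1}\tau_n^s\,\varphi\big(|\theta-x|^2/\tau_n^2\big).$$

Points with different $n$ are orthogonal. Hence the supports of the summands are disjoint and avoid all the sets $\mathcal X_n^0$.

The $m$th derivative of a summand is $O(\tau_n^{s-m})$, so each summand satisfies (D3) with the same constant. At most two summands enter the Taylor formula for a given pair of points. Hence $G$ satisfies (D3). The same argument shows that its Lipschitz constant on $\{|\theta|\le t\}$ is $O(t^{s-1})$. The operators $G'(\theta)$ are uniformly bounded and have rank at most one, so (21) gives (D4).

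Given $\epsilon$, take the smallest $n$ with $\lambda\le\lambda_0$. Then $\tau_n^s\ge c\epsilon^{b_2}$. We have $G=0$ on $\mathcal X_n^0$ and $G=K\tau_n^s\psi_1\in U$ on $\mathcal X_n^1$ for small $\epsilon$. By (22), a large $K$ gives $J\mathcal X_n^1\subset V(A\epsilon^{b_2})$. □

For (iii), a quadratic map has too few coefficients to be fitted to exponentially many points. Instead, we choose the map at random and plant one solution of $G(x)=\mathrm{const}$ in it. A related planting in Gaussian samples is used for a different purpose in [1].

**Lemma 5.** *There is an absolute constant $C_0$, and for every $\eta\in(0,1)$ there is $c_1>0$, with the following property. Let $n$ be large, $1\le k\le c_1n$, and $\lambda^2=\sqrt k/n$. Then there are a symmetric bilinear map $B:R^n\times R^n\to R^k$ of norm at most $C_0$ and priors $\pi_0,\pi_1$ on $\mathcal S_n$ such that*

$$B(x,x)=0\quad\pi_0\text{-a.s.},\qquad|B(x,x)|=\sqrt{c_1}\,|x|^2\quad\pi_1\text{-a.s.}, \tag{23}$$

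*and the corresponding laws of $y$ are within $\eta$ in total variation.*

*Proof.* Given $n\times n$ matrices $\mathbf g=(g_1,\dots,g_k)$, define $B$ by $B_l(x,x)=n^{-1/2}(g_l,x\otimes x)$. Under a reference law $\mathbb P$, let $x\sim\pi$, generate $y$ from $x$, and let $\mathbf g$ be independent of $(x,y)$ with independent standard normal entries. A union bound over nets of the three unit spheres shows that $\mathbb P(\|B\|\le C_0)\to1$.

Define laws $\mathbb P_0$ and $\mathbb P_1$ by replacing the component of $g_l$ along the unit matrix $e_x=x\otimes x/|x|^2$ by a number $h_l$. Under $\mathbb P_0$, take $h=0$. Under $\mathbb P_1$, take $h_l=\pm\sqrt{c_1n/k}$ with independent random signs. Then $B(x,x)=|x|^2h/\sqrt n$, so the respective identities in (23) hold.

We claim that, for small $c_1$ and large $n$, the laws of $(\mathbf g,y)$ satisfy

$$\operatorname{TV}\big(\mathbb P_i^{\mathbf g,y},\mathbb P^{\mathbf g,y}\big)\le C\sqrt{c_1},\qquad i=0,1. \tag{24}$$

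To obtain densities, first draw the planted component from $N(\omega h_l,1-\omega^2)$, where $0<\omega<1$. Our bound will not depend on $\omega$. Since total variation is lower semicontinuous under weak convergence, we may then let $\omega\to1$.

Given $x$ and $h$, the density of $\mathbf g$ with respect to its reference law is $\prod_l\mathcal M_\omega(h_l,(g_l,e_x))$. Here

$$\mathcal M_\omega(a,a')=\sum_{j\ge0}\omega^jH_j(a)H_j(a')=\frac1{\sqrt{1-\omega^2}}\exp\frac{2\omega aa'-\omega^2(a^2+a'^2)}{2(1-\omega^2)}$$

is Mehler's kernel, and the $H_j$ are the orthonormal Hermite polynomials. The likelihood ratio of $(\mathbf g,y)$ is the average of this density over $h$ and over the conditional law of $x$ given $y$.

Let $x,x'$ be conditionally independent copies given $y$, and let $h'$ be an independent copy of $h$. Put $t=(e_x,e_{x'})$, the squared cosine of the angle between $x$ and $x'$. By the Hermite expansion, the second moment of the likelihood ratio is

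$$E\prod_l\mathcal M_{\omega^2t}(h_l,h_l')\le E\big[(1-t^2)^{-k/2}e^{t|(h,h')|}\big]. \tag{25}$$

The inequality uses $|(h,h')|\le|h|^2=|h'|^2$.

The pairs $(x_j,x_j')$ are independent and Gaussian with correlation $\lambda/(1+\lambda)$. Decomposing $x'$ along $x$ and its orthogonal complement gives

$$\frac t{1-t}=\frac{(N+\lambda'\chi_n)^2}{\chi_{n-1}^2},\qquad\lambda'=\frac\lambda{\sqrt{1+2\lambda}}\le\lambda.$$

Here $N$ is standard normal, $\chi_n^2$ and $\chi_{n-1}^2$ are chi-square variables, and the three are independent. Let

$$\mathcal E=\{\chi_n^2\le2n,\ \chi_{n-1}^2\ge n/2,\ N^2\le n/16\}.$$

On $\mathcal E$, we have $t\le4N^2/n+8\lambda^2\le1/2$ for large $n$. Hence $(1-t^2)^{-k/2}\le e^{kt^2}$, and

$$kt^2\le2c_1N^2+128c_1^2,\qquad t|(h,h')|\le4c_1N^2+8c_1|\Sigma_k|/\sqrt k,$$

where $\Sigma_k$ is a sum of $k$ independent random signs. Thus $\mathcal E$ contributes at most $1+Cc_1$ to (25).

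The complement of $\mathcal E$ has probability at most $Ce^{-cn}$, with absolute constants. The integrand in (25) is always at most $(1-t)^{-k/2}e^{c_1n}$, and

$$(1-t)^{-1}\le2(\chi_{n-1}^2+N^2+\chi_n^2)/\chi_{n-1}^2.$$

The Cauchy–Schwarz inequality and the formula for chi-square moments give $E(1-t)^{-n/8}\le C^n$. By Jensen's inequality, $E(1-t)^{-k}\le C^{8c_1n}$ if $c_1\le1/8$. Another application of the Cauchy–Schwarz inequality shows that the complement contributes $o(1)$ when $c_1$ is small. This proves (24).

It remains to fix $\mathbf g$. Let $\pi_i^{\mathbf g}$ be the conditional law of $x$ given $\mathbf g$ under $\mathbb P_i$. Since $y$ and $\mathbf g$ are conditionally independent given $x$, the conditional law of $y$ is the mixture generated by $\pi_i^{\mathbf g}$. By (24), its distance from the reference law of $y$ has $\mathbb P_i$-mean at most $C\sqrt{c_1}$. Also $\mathbb P_i(x\notin\mathcal S_n)\to0$.

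Let $\mathcal G_i$ be the set of $\mathbf g$ for which this distance is at most $\eta/4$, the measure $\pi_i^{\mathbf g}$ gives mass at least $1-\eta/4$ to $\mathcal S_n$, and the corresponding identity in (23) holds. For small $c_1$ and large $n$, Markov's inequality gives $\mathbb P_i(\mathcal G_i)\ge0.9$. Then $\mathbb P(\mathcal G_i)\ge0.8$ by (24). Choose $\mathbf g\in\mathcal G_0\cap\mathcal G_1$ with $\|B\|\le C_0$, and let $\pi_i$ be $\pi_i^{\mathbf g}$ conditioned on $\mathcal S_n$. □

*Proof of* (iii). Fix $K\ge1$, and put

$$\rho_n=K\tau_n^2,\qquad k_n=\big[\min(c_1n,\ c_2\rho_n^{-1/r})\big].$$

For each large $n$, take the map $B^n$ and the priors of Lemma 5 with $k=k_n$. Let $\theta_{[n]}$ be the block of coordinates $n<j\le2n$ of $\theta$, and define

$$G(\theta)=K\sum_n\sum_{l\le k_n}B_l^n(\theta_{[n]},\theta_{[n]})\,\psi_l.$$

The blocks are disjoint, so the associated bilinear map has norm at most $KC_0$. Thus (D3) holds for every $s$, and $G$ has the Lipschitz properties stated at the start of this section.

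Let $\theta\in\Theta$, and let $m$ be a power of two. The restriction of $G'(\theta)$ to the coordinates $j>m$ has norm $O(m^{-\gamma})$. Its restriction to the other coordinates has bounded norm and rank at most $m$. Hence the last sum in (21) is $O(m+km^{-2\gamma})$, which proves (D4).

Under the $n$th prior $\pi_0$, we have $G(x)=0$. Under $\pi_1$,

$$\sqrt{c_1}\,\rho_n/4\le\|G(x)\|\le4\sqrt{c_1}\,\rho_n,$$

and $G(x)$ lies in the span of $\phi_1,\dots,\phi_{2k_n}$. Therefore $G(x)\in U$ if $c_2$ is small. By (22), $Jx\in V(\sqrt{c_1}\,\rho_n/8)$ for large $n$.

The constants below do not depend on $K$. For large $n$, we have

$$n\ge c\rho_n^{-1/(2\gamma)},\qquad k_n\ge c\rho_n^{-1/\max(r,2\gamma)}.$$

Consequently, by (4),

$$\frac{n\lambda^2}{\sqrt{k_n}}=\frac{\rho_n^2}{K^2q_0^4\epsilon^4\,n\sqrt{k_n}}\le\frac{C\rho_n^{4/b_3}}{K^2\epsilon^4}.$$

Given $\epsilon$, take the smallest $n$ for which the right-hand side is at most one. By Lemma 5 and monotonicity in $\lambda$, the two laws of the observation are within $\eta$. By the minimality of $n$, we have $\rho_n\ge cK^{b_3/2}\epsilon^{b_3}$ for small $\epsilon$. For large $K$, the alternative prior is thus supported on $V(A\epsilon^{b_3})$. □
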